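# How Much Reasoning Depth Do Epistemic Plans Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth-bounded epistemic planning replaces states by their canonical $b$-bisimulation contractions. For a fixed set of actions and a fixed goal, we study the least bound $D(n)$ whose contraction preserves the plans of length at most $n$ from every initial state. The known general estimate is linear in $n$. We show that $D$ is either bounded or at least $\log^* n-O(1)$. Among functions computable in time $O(n)$, this gap, monotonicity and bounded increments characterize exactly the functions that occur as $D$. The characterization already holds for one agent, and for two agents in S5. For $m$ public announcements over arbitrary Kripke models, the gap is wider: $D$ is bounded or $\Omega(n^{1/m})$, and the exponent is optimal for every $m$.

## 1 Introduction

In *epistemic planning*, actions and goals may refer to what agents know about the world and about each other. In the approach based on dynamic epistemic logic (DEL), states are Kripke models and plan existence is undecidable (Bolander and Andersen 2011). A common response is to limit how deeply knowledge may be nested. When all actions are propositional, the modal depth of the goal suffices for plans of any length (Yu, Wen, and Liu 2013).

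Bolander, Burigana, and Montali (2024) bring this idea to unrestricted DEL. Their planner works on *canonical $b$-contractions* and raises $b$ until a plan appears. Once a state has been properly approximated, each action is charged its modal depth, as justified by Bolander and Lequen (2023). The bound $cn+o$ therefore suffices for plans of length $n$, where $c$ is the largest modal depth of an action and $o$ is that of the goal. Announcements are charged in a similar way in the depth-bounded logic of Arthaud and Rinard (2023).

This charge is syntactic, and overcharging is expensive: each unit of $b$ adds an exponential to the bound on the planner's running time. We ask how much depth is actually needed. Let $D(n)$ be the least bound whose contraction preserves the plans of length at most $n$ from every state. *Which functions can $D$ be?* Simple examples give constant and linear functions. We show that much else is possible, but that $D$ cannot tend to infinity arbitrarily slowly.

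Iterated updates have been studied as dynamical systems by Klein and Rendsvig (2017), who consider continuity and recurrence. The closest analogue of our question that we know comes from symbolic dynamics, where one asks how the radius of the iterates of a cellular automaton can grow (Guillon and Salo 2017; Cyr et al. 2018). That work gives sublinear examples and counting obstructions. Our first gap theorem is a short counting argument of the same kind. The main work lies in the matching constructions, which must keep the depth low on *all* initial states and *all* action sequences.

We make three contributions:

1. $D$ is bounded or at least $\log^* n-O(1)$ (Theorem 1).
2. Every nondecreasing function that has bounded increments, respects this gap and is computable in time $O(n)$ is *exactly* $D$ for some domain, also in two-agent S5 (Theorems 2 and 3).
3. For $m$ public announcements over arbitrary states, the slowest unbounded growth of $D$ is $\Theta(n^{1/m})$ (Theorems 4 and 5).

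## 2 Preliminaries

**Dynamic Epistemic Logic.** Fix finite sets $\mathcal P$ of atoms and $\mathcal{AG}$ of agents. Formulas are built from atoms with Boolean connectives and modalities $\Box_i,\Diamond_i$. We drop the index when there is one agent. A *model* has a finite set of worlds, each labelled by a set of atoms, and a relation $R_i$ for each agent. A *state* is a model with an actual world.

An *event model* has a finite set of events, relations $Q_i$, and formulas $\mathit{pre}(e)$ and $\mathit{post}(e,p)$. An *action* is an event model with an actual event. It is *applicable* in a state satisfying the precondition of that event. The *product update* $s\otimes\alpha$ has the worlds $(w,e)$ with $w\models\mathit{pre}(e)$. Its relations and actual world are defined componentwise, and $p$ holds at $(w,e)$ iff $w\models\mathit{post}(e,p)$. We write $\mathit{md}(\alpha)$ for the largest modal depth of a pre- or postcondition.

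The *public announcement* of $\psi$ deletes the worlds falsifying $\psi$ and changes nothing else. States and actions are *S5* if their relations are equivalences. We assume S5 only where we say so.

**Epistemic Planning.** A *domain* $(\mathcal A,\phi)$ consists of a finite set of actions and a goal formula. A sequence $\pi\in\mathcal A^*$ is a *solution* from $s$ if it is applicable step by step and $s\otimes\pi\models\phi$. We write $\langle\pi\rangle\phi$ for the class of such states $s$, and call $\pi$ *satisfiable* if this class is nonempty.

**Bisimulations.** We write $s\sim_b s'$ for $b$-bisimilarity, that is, agreement on all formulas of modal depth at most $b$. Every state is $b$-bisimilar to a tree of height at most $b$ (Blackburn, de Rijke, and Venema 2001). The *depth* of a property of states is the least $b$ such that the property is invariant under $\sim_b$. Boolean operations do not increase depth, and a modality increases it by at most one.

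**Proposition 1** (Bolander and Lequen 2023). *If $s\sim_{b+\mathit{md}(\alpha)}s'$, then $\alpha$ is applicable in both states or in neither. In the first case, $s\otimes\alpha\sim_b s'\otimes\alpha$.*

**Proposition 2** (Bolander, Burigana, and Montali 2024). *The canonical $b$-contraction $\lfloor s\rfloor^\star_b$ is $b$-bisimilar to $s$. Moreover, $s\sim_b s'$ iff $\lfloor s\rfloor^\star_b=\lfloor s'\rfloor^\star_b$.*

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. Then $\log^* n$ is the least $k$ with $\mathrm{tow}(k)\ge n$.

## 3 Depth Functions

**Definition 1.** The *depth function* $D$ of a domain $(\mathcal A,\phi)$ maps $n$ to the largest depth of $\langle\pi\rangle\phi$ with $|\pi|\le n$.

**Proposition 3.** *$D(n)$ is the least $b$ such that every state $s$ has the same solutions of length at most $n$ as $\lfloor s\rfloor^\star_b$.*

*Proof.* By Proposition 2, a property is invariant under $\sim_b$ iff it never separates a state from its canonical $b$-contraction. ∎

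Thus a planner with $n$ actions left may contract to depth $D(n)$. Any smaller bound loses a solution or creates a spurious one on some state.

**Example 1.** Take the goal $\top$. If the only action is the announcement of $\Diamond\top$, then $n$ repetitions are applicable iff $\Diamond^n\top$ holds, so $D(n)=n$. If it is the announcement of $\Box p$, repetitions change nothing, so $D(n)=1$ for $n\ge1$. The syntactic charge is $n$ in both cases.

**Lemma 1.** *If $D$ is bounded, the satisfiable sequences form a regular language. If $D$ is unbounded, then for every $n$ some $\pi$ of length $n$ satisfies $\langle\pi\rangle\phi\ne\langle\pi'\rangle\phi$ for all shorter $\pi'$.*

*Proof.* The class $\langle\alpha\pi\rangle\phi$ is determined by $\alpha$ and $\langle\pi\rangle\phi$. These classes are therefore the states of a deterministic automaton reading sequences from right to left. There are finitely many properties of each depth, so the automaton is finite iff $D$ is bounded. If it is finite, accept at the nonempty classes. If it is infinite, then, being finitely branching, it has a state at every distance from its initial state. ∎

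**Theorem 1** (Gap). *Every depth function $f$ satisfies:*

* **(A)** *there is a constant $c$ with $0\le f(n+1)-f(n)\le c$ for all $n$;*
* **(B)** *$f$ is bounded, or $f(n)\ge\log^* n-O(1)$.*

*Proof.* (A) follows from Definition 1 and Proposition 1.

For (B), let $N_b$ be the number of $\sim_b$-classes and let $q=|\mathcal P|+|\mathcal{AG}|$. A $\sim_{b+1}$-class is determined by a label and one set of $\sim_b$-classes per agent, so $N_{b+1}\le2^{qN_b}$. Hence $2qN_{b+1}\le2^{2qN_b}$. The number $2^{N_b}$ of properties of depth at most $b$ is therefore at most $\mathrm{tow}(b+C)$ for a constant $C$. If $f$ is unbounded, Lemma 1 gives $n+1$ distinct properties of depth at most $f(n)$. So $n<\mathrm{tow}(f(n)+C)$. ∎

## 4 Realizing Depth Functions

There are only countably many domains, so a converse needs a further assumption. Call $f$ *linear-time* if a multitape Turing machine computes $f(n)$ from $1^n$ in time $O(n)$. Examples satisfying (A) and (B) are $\log^* n$, $\lfloor\log_2(n+1)\rfloor$, and $\lfloor n^\gamma\rfloor$ for rational $0<\gamma\le1$.

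Given such an $f$, we build a domain in which exactly one sequence of each length is satisfiable. That sequence moves information towards the actual world at the rate prescribed by $f$. The actions must also reject all other sequences. This checking consumes depth itself, and we may have only $\log^* n-O(1)$ to spend on it.

### 4.1 Checking Long Words at Low Depth

A relation between nonempty words of equal length is *regular* if a finite automaton recognizes it when reading both words in parallel. Every condition definable in monadic second-order logic (MSO) with order is regular (Büchi 1960).

**Definition 2.** A *word program* over an alphabet $\Gamma$ has finitely many variables. Each variable $X$ has a *rule*, which is a Boolean combination of expressions $\langle\rho\rangle Y$, with $\rho$ a regular relation and $Y$ a variable or $\top$. Put $X^0=\varnothing$ and $\top^k=\Gamma^+$. The set $X^{k+1}$ consists of the words satisfying the rule of $X$, where $\langle\rho\rangle Y$ holds of $x$ iff $x\mathrel\rho x'$ for some $x'\in Y^k$.

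Using subsets of the identity relation, a rule can test variables and regular conditions on the current word.

We rely on a theorem of Lynch (1982; see also Grandjean and Olive 1998): *every language of nonempty words accepted in linear time by a multitape Turing machine is definable in MSO with order and the ternary addition relation on positions.* We obtain addition from the nested counters of Stockmeyer (1974), arranged to gain one exponential per stage.

**Lemma 2.** *Let $L\subseteq\Sigma^+$ be decidable in linear time, and let $C\in\mathbb N$. There is a word program over some $\Gamma\supseteq\Sigma$ with a variable $\mathit{Out}$ such that, for all large $k$, $\mathit{Out}^k$ and $L$ agree on the words of $\Sigma^+$ of length at most $\mathrm{tow}(k+C)$.*

*Proof.* Letters of $\Gamma$ carry a letter of $\Sigma$ and finitely many extra bits, which code positions and sets of positions. We identify $\Sigma$ with the letters whose extra bits are zero. Define
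$$\mathrm{Dist}_t(i,j)\iff j-i=t,\qquad \mathrm{Eq}_t(i,j,i',j')\iff 0\le j-i=j'-i'<t.$$
We first express these predicates for $T=t2^t$ in terms of those for $t$.

For $i\le j$, cut $[i,j]$ into blocks of length $t$, the last possibly incomplete. Sets $S,B$ form a *counter* on $[i,j]$ if $S$ marks the block starts and $B$ writes $0,1,2,\dots$ modulo $2^t$ in successive blocks, lowest bit first. By induction on positions, this is equivalent to the following conditions, where blocks are read off $S$:

1. Every $q\le j$ with $\mathrm{Eq}_t(i,q,i,q)$ is outside $B$, and is in $S$ iff $q=i$.
2. All $q,q'\in[i,j]$ with $\mathrm{Dist}_t(q,q')$ agree on $S$. They differ on $B$ iff all positions before $q$ in its block are in $B$.

An *overflow* is a block start following a block of ones. Then $\mathrm{Dist}_T(i,j)$ holds iff some counter on $[i,j]$ has its first overflow at $j$. Similarly, $\mathrm{Eq}_T(i,j,i',j')$ holds iff there are counters without overflow on $[i,j]$ and $[i',j']$ such that:

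* $j$ and $j'$ have equal offsets in their blocks;
* both lie in their first blocks, or neither does and the immediately preceding blocks carry equal bits at equal offsets.

Comparing offsets takes one use of $\mathrm{Eq}_t$. So for $P\in\{\mathrm{Dist},\mathrm{Eq}\}$ we have $P_T(\bar\imath)\iff\exists\bar Z\,\theta_P(\bar\imath,\bar Z)$, where $\theta_P$ is a Boolean combination of regular conditions and *calls*
$$\exists\bar q\,\big(\gamma(\bar\imath,\bar Z,\bar q)\wedge P'_t(\bar q)\big),\qquad \gamma\text{ regular},\quad P'\in\{\mathrm{Dist},\mathrm{Eq}\}.$$
None of the regular conditions depends on $t$.

Fix $t_0\ge1$ and let $t_{k+1}=t_k2^{t_k}$. Introduce variables $G_{\mathrm{Dist}}$ and $G_{\mathrm{Eq}}$, and a flag whose rule is always true, so that it is false only at stage $0$. While the flag is false, the rule of $G_P$ is the regular condition $P_{t_0}(\bar\imath)$. Otherwise it is $\theta_P$ with each call replaced by $\langle\rho\rangle G_{P'}$. Here $\rho$ relates a word coding $(\bar\imath,\bar Z)$ to all words coding $(\bar q,\bar Z')$ with $\gamma(\bar\imath,\bar Z,\bar q)$. Thus $\bar q$ and $\bar Z'$ are guessed in a single step. By induction, on words of any given length, $P_{t_k}(\bar\imath)$ holds iff some word coding $\bar\imath$ lies in $G_P^{k+1}$.

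Now take an MSO sentence with addition that defines $L$, and let $r$ be the height of its syntax tree. Give each subformula a variable, using $\mathit{Out}$ for the whole sentence. Connectives give Boolean rules, and quantifiers use the relation that changes one track. An atom $i+i'=j$ calls $\mathrm{Eq}(0,i,i',j)$, and the other atoms are regular.

On words of length at most $t_k$, the atoms are correct from stage $k+2$ on. So $\mathit{Out}$ is correct from stage $k+r+2$ on. Since $r$ does not depend on $t_0$, we may take $t_0=\mathrm{tow}(C+r+2)$, which gives $t_k\ge\mathrm{tow}(k+r+2+C)$. ∎

### 4.2 Description of the Domain

Let $f$ be linear-time and unbounded, and assume (A) and (B). Actions are indexed by
$$\Sigma=\{\mathsf{test},\mathsf{step},\mathsf{idle}\}\times\{0,\dots,c\}.$$
The first component of a letter is its *kind*. **Words list the latest action first:** $u=u_0\cdots u_{n-1}$ stands for $\pi_u=\alpha_{u_{n-1}},\dots,\alpha_{u_0}$.

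**The intended word.** For $j\ge1$, let $k_j=\max\{0,\min\{f(2^j),j\}-1\}$. By (B), $k_j\to\infty$, and there is a $C$ with $\mathrm{tow}(k_j+C)\ge2^{j+2}$ for all $j$.

Let $\hat\omega$ be the infinite word whose letter at position $i$ has second component $f(i+1)-f(i)$. Its kind is $\mathsf{test}$ if $i=2^j$ for some $j\ge1$, $\mathsf{step}$ if $2^j<i\le2^j+k_j$, and $\mathsf{idle}$ otherwise. The number of idle letters between positions $2^j$ and $2^{j+1}$ lies in $[2^{j-1},2^j)$, so it determines $j$.

Let $L$ consist of the words $x_0\cdots x_q$ that have a first test letter $x_\ell$ with $\ell\ge1$ and satisfy
$$x_q\ne\hat\omega_{2^{j+1}+q-\ell},\qquad\text{where }2^{j-1}\le\ell<2^j.$$
Since $2^{j+1}\le4\ell$, the language $L$ is decidable in linear time. Apply Lemma 2 to $L$ and $C$. Choose $j_0$ such that, for all $j\ge j_0$, $k_j$ is positive and large enough for that lemma. Obtain $\omega$ from $\hat\omega$ by changing all kinds before position $2^{j_0}$ to $\mathsf{idle}$.

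**Events.** There is one agent, and all preconditions are $\top$. Let $\Delta=\Gamma\times\{0,1\}$, where the bit serves as an end mark. All actions share the events $E=\Sigma\times\Delta\times\Delta$ and the relation
$$(\sigma,y,z)\mathrel Q(\sigma',y',z')\iff\sigma'=\sigma\text{ and }y'=z.$$
The actual event of $\alpha_\sigma$ is $(\sigma,\delta,\delta)$, for a fixed $\delta\in\Delta$.

After $n$ updates, worlds are pairs $(w,h)$ with a *history* $h=(u,y,z)\in\Sigma^n\times\Delta^n\times\Delta^n$, written latest event first. The successors of $(w,h)$ are the pairs $(v,(u,z,z'))$ with $wRv$ and $z'$ arbitrary.

Suppose $u$ has exactly $k$ leading step letters. The *content* $\mathrm{ct}(u,z)\in\Gamma^+$ is obtained by skipping $k$ letters of $z$ and reading up to and including the next marked letter. It is undefined if there is no such letter. Once defined, it is unchanged by extending $u$ and $z$ on the right.

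**Regular conditions.** We use the following regular sets of histories $(u,y,z)$:

* $K_\rho$, for each relation $\rho$ of the program: $\mathrm{ct}(u,y)$ and $\mathrm{ct}(u,z)$ are defined and related by $\rho$.
* $K_{\mathrm{in}}$: $\mathrm{ct}(u,z)$ is defined, is a prefix of $u$ with its leading step letters removed, and has at most one test letter before its last position.
* $K_{\mathrm{start}}$: $u$ does not differ from $\omega$ at any position up to $2^{j_0+1}$.

For each such $K$, take a deterministic automaton that reads histories from right to left and has only reachable states. Store its state in fresh atoms, letting every valuation code some state, and implement its transitions by propositional postconditions. Let the formula $[K]$ say that the stored state is accepting. Then
$$(w,h)\models[K]\iff hg\in K,\tag{1}$$
where the word $g$ depends only on $K$ and the label of $w$. A label is *clean* if it codes all the initial states, in which case we take $g$ empty.

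**Postconditions and goal.** The remaining atoms are $p$, $\mathit{ok}$, $\mathit{end}$ and the program variables. An event with first component $(\kappa,d)$ sets $p:=\Diamond^d p$, and also acts as follows.

* If $\kappa=\mathsf{step}$, it sets $\mathit{end}:=\Box\bot\vee\Diamond\mathit{end}$. It sets each variable to its rule, with $\langle\rho\rangle Y$ replaced by $\Diamond([K_\rho]\wedge Y)$. For the other kinds, these atoms become false.
* If $\kappa=\mathsf{test}$, it sets
$$\mathit{ok}:=\mathit{ok}\wedge\Diamond\top\wedge\Box\neg\mathit{end}\wedge\neg\Diamond([K_{\mathrm{in}}]\wedge\mathit{Out}).$$
For the other kinds, $\mathit{ok}$ is unchanged.

The goal is $\phi=\Diamond^{f(0)}p\wedge\mathit{ok}\wedge[K_{\mathrm{start}}]$.

### 4.3 Correctness

Call $w$ *$k$-serial* if every world reachable from it in fewer than $k$ steps has a successor.

**Lemma 3.** *Let $h=(u,y,z)$, where $u$ begins with $k$ step letters followed by a letter of another kind. Then $(w,h)\models\mathit{end}$ iff $w$ is not $k$-serial. If $w$ is $k$-serial and $x=\mathrm{ct}(u,z)$ is defined, then $(w,h)\models X$ iff $x\in X^k$, for every variable $X$.*

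*Proof.* We use induction on $k$. For $k=0$, all these atoms are false. The induction step for $\mathit{end}$ is immediate.

For the variables, remove the latest event to get $h'=(u',y',z')$. We still have $\mathrm{ct}(u',z')=x$. The successors of $(w,h')$ have the form $(v,(u',z',z''))$ with $v$ being $(k-1)$-serial. Since $w$ has a successor, every word of length $|x|$ occurs as $\mathrm{ct}(u',z'')$ at one of them.

As $\rho$ preserves length, membership of $(u',z',z'')$ in $K_\rho$ is decided by its first $k-1+|x|$ events. So $g$ plays no role in (1). By the induction hypothesis, $\Diamond([K_\rho]\wedge Y)$ holds at $(w,h')$ iff $x\mathrel\rho x'$ for some $x'\in Y^{k-1}$. ∎

**Lemma 4.** *If $u$ is not a prefix of $\omega$, then $\pi_u$ is unsatisfiable.*

*Proof.* Let $i$ be the first position at which $u$ differs from $\omega$. If $i\le2^{j_0+1}$, then $[K_{\mathrm{start}}]$ is false after $\pi_u$, by (1).

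Otherwise, choose $j\ge j_0$ with $2^{j+1}<i\le2^{j+2}$, and consider the test at position $2^j$. The history on which it is evaluated begins with $k_j$ step letters and an idle letter. If the initial actual world is not $(k_j+1)$-serial, the test falsifies $\mathit{ok}$ by Lemma 3.

If it is, some successor has content $x=u_{2^j+k_j+1}\cdots u_i$ and satisfies $[K_{\mathrm{in}}]$. We have $x\in L$ and $|x|\le2^{j+2}$, so Lemmas 2 and 3 make $\mathit{Out}$ true there. Again $\mathit{ok}$ becomes false, and no action restores it. ∎

**Lemma 5.** *If $u$ is the prefix of $\omega$ of length $n$, then $\langle\pi_u\rangle\phi$ has depth exactly $f(n)$.*

*Proof.* Regard truth at $(w,h)$ as a property of the initial model pointed at $w$. Each $[K]$ has depth $0$. By induction on histories, $\mathit{end}$ and the variables have depth at most the number of leading step letters. Hence a test at position $2^j<n$ contributes depth at most $k_j+1\le f(2^j)\le f(n)$ to $\mathit{ok}$.

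Since $Q$ is serial and preserves first components, $\Diamond^{f(0)}p$ holds after $\pi_u$ iff $\Diamond^{f(n)}p$ held initially. The depth is therefore at most $f(n)$.

For the lower bound, take the directed cycle $w_0,\dots,w_{2f(n)+1}$ with actual world $w_0$. Let all labels be clean, with $\mathit{ok}$ true and $\mathit{end}$ false. Then $\mathit{end}$ remains false everywhere, and $[K_{\mathrm{start}}]$ holds after $\pi_u$.

At the test in position $2^j$, consider a successor satisfying $[K_{\mathrm{in}}]$. By cleanness, its content is a factor of $\omega$ that starts at $2^j+k_j+1$ and ends no later than $2^{j+2}$. This factor is not in $L$, so $\mathit{Out}$ is false there by Lemmas 2 and 3. Thus all tests pass.

Consequently, $\pi_u$ is a solution when $p$ holds only at $w_{f(n)}$, and is not one when $p$ holds nowhere. For $f(n)\ge1$, these two states are $(f(n)-1)$-bisimilar. ∎

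**Theorem 2** (Characterization). *A linear-time function is the depth function of a domain iff it satisfies (A) and (B). One agent and trivial preconditions suffice.*

*Proof.* Necessity is Theorem 1. For unbounded $f$, sufficiency follows from Lemmas 4 and 5.

For bounded $f$, let $\omega_i=(\mathsf{idle},f(i+1)-f(i))$. This word is eventually constant, so its prefixes form a regular language. Use the same construction without the program, and let $K_{\mathrm{start}}$ require $u$ to be a prefix of $\omega$. Other sequences are unsatisfiable by (1), and the proof of Lemma 5 applies with no tests. ∎

The construction can be moved to S5 without changing a single value of $D$.

**Theorem 3.** *Every linear-time $f$ satisfying (A) and (B) is the depth function of a two-agent domain with S5 actions. This remains true when depth is defined by comparing S5 states only.*

*Proof.* Add an atom $\mathit{odd}$ that no event changes. For a model $M$ with agents $1$ and $2$, let $M^\flat$ be the one-agent model on the same worlds that keeps the $1$-edges from even to odd worlds and the $2$-edges from odd to even worlds. In the postconditions and the goal, recursively replace $\Diamond\chi$ by
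$$(\neg\mathit{odd}\wedge\Diamond_1(\mathit{odd}\wedge\chi))\vee(\mathit{odd}\wedge\Diamond_2(\neg\mathit{odd}\wedge\chi)),$$
and treat $\Box$ dually. Translated formulas say in $M$ what the originals say in $M^\flat$.

Replace each event $(\sigma,y,z)$ by an even and an odd copy, with the corresponding parity as precondition. In the even copy, agent $1$ observes $(\sigma,z)$ and agent $2$ observes $(\sigma,y)$. In the odd copy, these observations are exchanged. An agent's relation is equality of observations, so the actions are S5. Use the even copies as actual events, and conjoin $\neg\mathit{odd}$ to the goal.

An even copy of $e$ is $1$-related to an odd copy of $e'$ iff $e\mathrel Qe'$. The same holds for agent $2$ from odd to even copies. Hence the updates commute with $\flat$. So $\pi$ is a solution from $(M,w)$ iff $w$ is even and the original sequence is a solution from $(M^\flat,w)$. As $\flat$ preserves $b$-bisimilarity, $D\le f$.

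Finally, give the cycle of Lemma 5 alternating parities, $1$-classes $\{w_{2i},w_{2i+1}\}$ and $2$-classes $\{w_{2i+1},w_{2i+2}\}$, with indices taken cyclically. This is an S5 model whose image under $\flat$ is the directed cycle. The world $w_{f(n)}$ is still at distance $f(n)$ from $w_0$, so the lower bound is witnessed by S5 states. ∎

S5 actions preserve S5 states, so the proof of Theorem 1 also applies within S5. The characterization is therefore the same there.

## 5 Public Announcements

The actions of Section 4 create worlds and change labels. Announcements can only delete worlds, and this widens the gap. In this section, sequences are written in chronological order. *Step* $t$ is the $t$-th announcement, and *time* $t$ is the moment after it. We let announcements act on a whole model, whether or not the actual world survives.

### 5.1 A Polynomial Gap

The binomial coefficient below also arises for piecewise testable languages (Masopust and Thomazo 2015).

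**Theorem 4.** *If $\mathcal A$ consists of $m$ public announcements and $D$ is unbounded, then*
$$n<\binom{D(n)+1+m}{m}\quad\text{for all }n.$$
*Thus $D(n)=\Omega(n^{1/m})$. For a single announcement, $D(n)\ge n-1$.*

*Proof.* Take $\pi$ of length $n$ as in Lemma 1. A *jump* leads from $t\in\{0,\dots,n\}$ to the first occurrence after $t$ of some announcement. Let $J_k$ be the set reachable from $0$ in at most $k$ jumps.

We show $|J_k|\le\binom{k+m}{m}$ for every sequence, by induction on $k+m$. This is clear if $k=0$ or the sequence is empty. Otherwise, let $\tau$ be the last step at which an announcement occurs for the first time. The elements below $\tau$ come from a prefix using at most $m-1$ announcements, so there are at most $\binom{k+m-1}{m-1}$ of them. A first jump never passes $\tau$, and a later jump that passes $\tau$ could equally start at $\tau$. So the other elements are reachable from $\tau$ in at most $k-1$ jumps, and there are at most $\binom{k-1+m}{m}$ of them. Adding the two bounds gives the claim.

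In a tree, a world of height $h$ can be deleted only at a step in $J_{h+1}$. Indeed, let $t$ be the last earlier step that deletes one of its original descendants, or $0$ if there is none. By induction, $t\in J_h$. The subtree is unchanged from time $t$ until the deletion, so the deleting announcement is the first occurrence of that announcement after $t$.

Let $b=D(n)$, and obtain $\pi'$ by dropping all steps outside $J_{b+1}$. Then $\pi$ and $\pi'$ act identically on trees of height at most $b$. Both $\langle\pi\rangle\phi$ and $\langle\pi'\rangle\phi$ have depth at most $b$, so they are equal. By the choice of $\pi$, no step was dropped. Hence $n<|J_{b+1}|$. ∎

### 5.2 Attaining the Bound

Example 1 covers $m=1$, so let $m\ge2$. We use one agent and announcements $a_1,\dots,a_m$, where $a_j$ has *level* $j$. Let $j_t$ be the level of step $t$. Let $\lambda_l(t)$ be the last step before $t$ of level at least $l$, or $0$ if there is none. The domain will force satisfiable sequences to resemble $m$ nested loops.

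The label of a world determines its sort:

* a *root*;
* a *timer* with a level in $\{1,\dots,m\}$;
* a *holder*, *leaf verifier* or *inner verifier*, with a *type* in $\{1,\dots,m-1\}$.

The *timers of* a world are its successors of timer sort. The *children* of a holder or verifier are its successors that are verifiers of the same type.

A timer is *$l$-due* if its level is at most $l$ and it has no timer of level at least $l$. A verifier is *fired* if it has no timers, and *$l$-ready* if all its timers are $l$-due.

The announcement $a_j$ deletes exactly the following worlds, which form a modally definable set.

1. Timers that are $j$-due.
2. Unfired verifiers $x$, of any type $i$, that violate one of these conditions:
   * **(C1)** Every child agrees with $x$ on $l$-readiness for all $l>i$, and is fired iff $x$ is $i$-ready.
   * **(C2)** If $x$ is $j$-ready, then $j\ge i$ and $x$ is $i$-ready.
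   * **(C3)** If $x$ is a leaf, it has no children, and it is $i$-ready whenever it is $(i+1)$-ready. If $x$ is inner and $i$-ready, it has a child.
3. If $j=m$, fired verifiers without children.
4. Roots that lack a timer of level $m$, or that lack, for some $i<j$, a successor holder of type $i$ that has at least one child and whose children are all unfired and $j$-ready.

The goal says that the actual world is a root with no timer of level $m$, and that each of its successor holders has a child but no grandchild.

The deletion of timers depends only on timers, so we can speak of readiness and firing even for deleted verifiers. Both properties persist. Being fired implies every readiness, and $l$-readiness implies $(l+1)$-readiness. An unfired verifier fires at a step of level $j$ iff it is $j$-ready just before.

A step of level below $l$ deletes neither a timer that is not $l$-due nor a timer of level at least $l$. It therefore cannot make a verifier $l$-ready. Together with (C2), this gives:

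> **(R)** If a verifier of type $i$ fires at step $t$ and survives it, then $j_t\ge i$, and for each $l\ge i$ it is $l$-ready exactly from time $\lambda_l(t)$ on.

For $i<m$, an *$i$-block* is an interval of steps $(\lambda_{i+1}(t),t]$ with $j_t>i$. Its *size* is its number of steps of level at least $i$. It is *proper* if $\lambda_{i+1}(t)>0$.

**Lemma 6.** *Let $\pi$ be satisfiable, of length $n\ge1$, with $d$ occurrences of $a_m$. Then $n\ge(d-1)^m/m$. Moreover, any factor with no level above $i$ contains at most $d$ occurrences of $a_i$.*

*Proof.* Let a verifier $x$ of type $i$ fire at step $t$ and survive it. Put $t_0=\lambda_{i+1}(t)$, and let $k$ count the steps of level at least $i$ in $(t_0,t]$. We claim that at time $t-1$:

* $x$ starts a path of $k$ verifiers, each a child of the previous one, with all but $x$ fired;
* if $t_0>0$, there is no longer path of children from $x$, and all proper descendants of $x$ along such paths are fired.

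We use induction on $t$. Put $t'=\lambda_i(t)$. If $x$ is a leaf, (C3) and (R) give $t'=t_0$. Then $k=1$ and the claim holds. It also holds if $t'=0$.

Otherwise, $x$ has a child at time $t-1$. By (C1), each such child fired at step $t'$ and survived it. The child was $(i+1)$-ready at time $t'-1$, and hence so was $x$. Thus $t_0<t'$ and $j_{t'}=i$. The induction hypothesis applies to every such child, with $k-1$ in place of $k$. Steps $t',\dots,t-1$ have level below $m$ and delete no fired verifiers, so the claim follows.

Now run $\pi$ on a state that it solves. The root loses its last timer of level $m$ at step $n$, so $j_n=m$. Hence the $i$-blocks partition the steps.

Consider an $i$-block of size $k$ ending at $t$, and let $r$ count the occurrences of $a_m$ in $[t,n]$. Rule 4 supplies a holder at step $t$. By the goal, that holder has a child $x$ which survives to the end and is then childless. This $x$ fires at step $t$.

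The path given by the claim loses at most its last member at each $a_m$, so $k\le r+1$. If the block is proper, each $a_m$ after step $t$ shortens the longest path from $x$ by one. There are at least $r-1$ such steps and $x$ survives, so $k\ge r$.

The inequality $k-1\le r\le d$ gives the statement about factors, the case $i=m$ being trivial.

For $1\le r<d$, consider the $(m-1)$-block ending at the $r$-th last $a_m$. It and all blocks inside it are proper and have size at least $r$. An $i$-block of size $k$ consists of $k$ many $(i-1)$-blocks, or of $k$ steps if $i=1$. So this block has at least $r^{m-1}$ steps, and $n\ge\sum_{r<d}r^{m-1}\ge(d-1)^m/m$. ∎

**Lemma 7.** *For $\pi$ and $d$ as in Lemma 6, $\langle\pi\rangle\phi$ has depth $O(md)$.*

*Proof.* We treat facts about the future of a world as properties of the initial model pointed at that world. For levels $g,g'$ and times $t,t'$, write $(g',t')\prec(g,t)$ if $t'<t$ and
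$$g'>g\quad\text{or}\quad g'=g=\max\{j_{t'+1},\dots,j_t\}.$$
By Lemma 6, a descending sequence has at most $H=m(d+1)$ terms.

*Timers.* A timer of level $g$ is deleted by time $t$ iff, for some step $\tau\le t$ with $j_\tau\ge g$, all its timers of level at least $j_\tau$ are deleted by time $\tau-1$. A witness $\tau$ can be replaced by any later step up to $t$ of higher level. So we may require $j_\tau=\max\{j_\tau,\dots,j_t\}$. The condition then refers only to pairs $(g',\tau-1)\prec(g,t)$, and has depth at most $H$. Readiness and firing at any time thus have depth at most $H+2$. Call these *timer facts*.

*Unfired verifiers.* Fix a type $i$. The *phase* of an unfired verifier is the largest $l>i$ for which it is not $l$-ready, or $i$ if there is none. Let $P(g,t)$ say of $x$ that it is unfired and in phase $g$ at time $t$, and is present at time $t+1$.

Fix the timer facts of such an $x$. Its presence amounts to (C1)–(C3) holding at times $0,\dots,t$. The absence of children of a leaf need only be checked at time $0$.

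For each initial child $y$, let $\tau\le t$ be the first time at which $y$ is fired or fails the requirement in (C1). This time is determined by timer facts. If there is no such time, $y$ causes no violation and $x$ is not $i$-ready up to time $t$, so $y$ is irrelevant. Otherwise, only the presence of $y$ at time $\tau$ matters:

* If $y$ fails the requirement at $\tau$, it causes a violation iff it is present then.
* If not, $y$ is fired and $\tau$ is the first time at which $x$ is $i$-ready. From then on, $y$ meets the requirement. Steps $\tau+1,\dots,t$ have level below $i$, since $x$ remains unfired. So $y$ provides the child demanded by (C3) up to time $t$ iff it is present at $\tau$.

Presence at $\tau=0$ is automatic, so let $\tau>0$. At time $\tau-1$, $y$ is unfired, $x$ is not $i$-ready, and both have the same phase $g'\ge g$. Thus $y$ is present at $\tau$ iff it satisfies $P(g',\tau-1)$.

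Suppose $j_\tau<g'$. Then step $\tau$ changes no $l$-readiness with $l\ge g'$. For $g'>i$, this contradicts the choice of $\tau$. For $g'=i$, it means that $y$ fires at a step of level below $i$. So $y$ is deleted by (C2), and no reference to $P$ is needed.

Suppose $j_\tau\ge g'$. Then $(g',\tau-1)\prec(g,t)$, because when $g'=g$ a step of level above $g$ in $[\tau,t]$ would fire $x$.

So $P(g,t)$ is obtained with one modal step from timer facts and from $P$ at smaller pairs. Its depth is $O(H)$.

*Remaining worlds.* A verifier is present at time $t$ iff it has not been deleted by rule 2 and was not both fired and childless just before the last $a_m$ up to time $t$, if there is one. Rule 2 is covered by the properties $P$. The second condition refers to the presence of children before that $a_m$, a recursion of length at most $d$. Holders are never deleted. Rule 4 and the goal add a constant to the depth. ∎

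**Lemma 8.** *For each $d\ge1$, some satisfiable sequence contains $d$ occurrences of $a_m$.*

*Proof.* Let $Z_0(r)$ be empty and let $Z_i(r)=(Z_{i-1}(r)\,a_i)^rZ_{i-1}(r)$. Take
$$\pi=Z_{m-1}(d)\,a_m\,Z_{m-1}(d-1)\,a_m\cdots Z_{m-1}(1)\,a_m,$$
and let $n$ be its length. Each block has size $r+1$, where $r$ counts the occurrences of $a_m$ from its last step on.

Create timers $z_1,\dots,z_n$, where $z_t$ has level $j_t$ and successors $z_1,\dots,z_{t-1}$. By induction, $z_t$ is deleted exactly at step $t$.

For each $i$-block, let $t_1<\dots<t_{r+1}$ be its steps of level at least $i$. Create a holder followed by a path of verifiers $x_{r+1},\dots,x_1$, all of type $i$, with only $x_1$ a leaf. Give $x_k$ one new timer of level $i$, whose successors are the $z_t$ with $t<t_k$. The root sees $z_n$ and all holders.

Then $x_k$ fires at step $t_k$, and for $l\ge i$ it is $l$-ready exactly from time $\lambda_l(t_k)$. For $l>i$, this time is independent of $k$. Also, $\lambda_i(t_k)=t_{k-1}$ for $k>1$, and $\lambda_i(t_1)=\lambda_{i+1}(t_1)$. Hence (C1)–(C3) always hold, and rule 4 spares the root. The last $r$ occurrences of $a_m$ delete $x_1,\dots,x_r$ in turn, and the last step deletes $z_n$. The goal is reached. ∎

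**Theorem 5.** *For every $m\ge1$, some domain with $m$ public announcements has $D(n)=\Theta(n^{1/m})$.*

*Proof.* Let $m\ge2$. Unsatisfiable sequences contribute depth $0$, so Lemmas 6 and 7 give $D(n)=O(n^{1/m})$.

If $D$ were bounded, the satisfiable sequences would form a regular language by Lemma 1. By Lemma 8, we could then pump a factor containing $a_m$. This would give arbitrarily long satisfiable sequences with $d=\Omega(n)$, contradicting Lemma 6. So $D$ is unbounded, and Theorem 4 gives the lower bound. ∎

## 6 Discussion

Summing the modal depths of actions can greatly overestimate the depth a planner needs, even when no fixed bound suffices. In the domain for $f=\log^*$, any action of positive modal depth can be repeated to incur a linear charge, yet contraction to depth $\log^* n$ preserves all solutions of length at most $n$. Conversely, Theorem 1 gives a criterion for a fixed bound. If $\log^* n-D(n)$ is unbounded from above, then one contraction depth is correct for all plan lengths. For $m$ announcements, $D(n)=o(n^{1/m})$ already has this consequence.

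Our measure is a worst case over initial states, and a particular task may need less depth. Three questions remain open. We have not characterized the depth functions that are not linear-time. Our realization uses modal postconditions, and we do not know whether the exact characterization survives without them. Finally, Theorem 4 relies on information moving only towards the root of a tree, so it does not determine the gap for announcements when only S5 states are compared.

## References

Arthaud, F., and Rinard, M. 2023. Depth-bounded epistemic logic. In *TARK*. arXiv:2307.07448.

Blackburn, P.; de Rijke, M.; and Venema, Y. 2001. *Modal Logic*. Cambridge University Press.

Bolander, T., and Andersen, M. B. 2011. Epistemic planning for single- and multi-agent systems. *Journal of Applied Non-Classical Logics* 21.

Bolander, T.; Burigana, A.; and Montali, M. 2024. Depth-bounded epistemic planning. arXiv:2406.01139.

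Bolander, T., and Lequen, A. 2023. Parameterized complexity of dynamic belief updates: A complete map. *Journal of Logic and Computation* 33.

Büchi, J. R. 1960. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 6.

Cyr, V.; Franks, J.; Kra, B.; and Petite, S. 2018. Distortion and the automorphism group of a shift. *Journal of Modern Dynamics* 13. arXiv:1611.05913.

Grandjean, É., and Olive, F. 1998. Monadic logical definability of nondeterministic linear time. *Computational Complexity* 7.

Guillon, P., and Salo, V. 2017. Distortion in one-head machines and cellular automata. In *AUTOMATA*, LNCS 10248.

Klein, D., and Rendsvig, R. K. 2017. Convergence, continuity and recurrence in dynamic epistemic logic. In *LORI*. arXiv:1709.00359.

Lynch, J. F. 1982. Complexity classes and theories of finite models. *Mathematical Systems Theory* 15.

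Masopust, T., and Thomazo, M. 2015. On $k$-piecewise testability (preliminary report). arXiv:1412.1641.

Stockmeyer, L. J. 1974. *The Complexity of Decision Problems in Automata Theory and Logic*. Ph.D. thesis, MIT.

Yu, Q.; Wen, X.; and Liu, Y. 2013. Multi-agent epistemic explanatory diagnosis via reasoning about actions. In *IJCAI*.
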